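# Minimax Committing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A committing bandit experiments with $K$ arms up to a deadline and then plays one arm for good. We find exactly minimax algorithms for this problem when rewards are Brownian, the best mean is known, and the gaps are arbitrary and unknown. One allocation rule suffices: play the arm whose total reward most exceeds a benchmark set slightly below the best mean. With the right benchmark, this rule is minimax for every $K$ when the deadline is adaptive, when it is exponentially distributed, and when it equals the horizon. The last case is the ordinary finite-horizon $K$-armed bandit. The rule is also minimax for every fixed deadline once $K$ exceeds an absolute constant. In each case we give the minimax regret explicitly. We also obtain the sharp distribution-free constant for Bernoulli arms with an adaptive deadline.

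## 1 Introduction

A firm that tests several designs on live customers and then ships one of them pays three times: for running the test, for showing poor designs during it, and for any mistake in the final choice. Bui, Johari and Mannor [4] formalized this as the *committing bandit* problem. They showed that for a fixed instance and a long horizon $T$, experimentation should last $\Theta(\ln T)$ periods. They also asked for the best constant, and what happens if the deadline is random. Sharp constants for adaptive deadlines were later found in this limit [8, 14].

The limit describes gaps that are large relative to the horizon. A designer who does not know the gaps must also guard against those that are barely worth detecting, which is a minimax problem. Its order of magnitude is understood, for example $\sqrt{KT}$ for the ordinary bandit [2]. The exact solutions that we know of concern two arms. Adusumilli [1] solves the two-armed problem with costly sampling and optional stopping, and Kobzar and Kohn [9] solve a symmetric two-armed Bernoulli bandit.

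In this paper we give exact solutions for $K$ arms. We assume that the best mean $\theta^*$ is known, as in the **SEC1** algorithm of [4] and in [3], but we assume nothing about the gaps. We treat fixed deadlines (Section 3), adaptive deadlines (Section 4) and random deadlines (Section 5), and return to the Bernoulli model of [4] in Section 6. To our knowledge these are the first exactly minimax algorithms for bandits with more than two arms and unknown gaps.

Our algorithms follow the leader. This rule is known to be Bayes optimal when all suboptimal arms have *the same known gap*. See [7, 15] for cumulative regret, [5, 18] for identification at a fixed time, and [13, 17, 6, 19] for identification at a stopping time. These results provide our lower bounds. As in [1], we then look for a saddle point.

Our contribution is the other half of the saddle point: no choice of the $K-1$ unknown gaps is worse for the tuned algorithm than the equal gaps it was tuned for. Regret is not monotone in the gaps, since a nearly optimal arm costs little but is played for long. For stationary deadlines we find a change of variable that makes the adversary's problem concave. For fixed deadlines we use a sign-change argument based on Stieltjes functions, and a second-order analysis for large $K$.

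## 2 The committing bandit problem

There are $K\ge2$ arms, and we write $n=K-1$. When arm $i$ has been played for a total time $s$, it has returned $Z_i(s)=\theta_i s+W_i(s)$, where the $W_i$ are independent standard Brownian motions. An *instance* is any vector $\theta$ with $\max_i\theta_i=\theta^*$. Its gaps are $\Delta_i=\theta^*-\theta_i$. It is *flat with gap $d$* if one arm has mean $\theta^*$ and all others have mean $\theta^*-d$.

An *allocation policy* specifies the time $T_i(t)$ given to arm $i$ up to time $t$. These processes are nondecreasing, sum to $t$, may be randomized, and are non-anticipating in the usual sense [12]. In particular, the $W_i(T_i(t))$ are orthogonal martingales with brackets $T_i(t)$.

At the deadline $N$ the algorithm commits to an arm $J$ for a period of length $M$. Its total regret is

$$\mathsf{Reg}=\mathbb E\Big[cN+\gamma\sum_i\Delta_iT_i(N)+M\Delta_J\Big],\qquad c,\gamma,M\ge0 .$$

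The objective of [4], multiplied by $T$, is the case $c=(1-\gamma)\theta^*$ and $M=T-N$. An algorithm is *minimax* if it minimizes the supremum of $\mathsf{Reg}$ over instances.

### 2.1 Committing bandit regimes

**Regime 1: Fixed experimentation deadline.** Both $N$ and $M$ are constants. This covers the hard deadline of [4] and, after minimizing over $N$, its non-adaptive soft deadline.

**Regime 2: Soft experimentation deadline, adaptive.** The algorithm chooses a stopping time $N$. Here $c>0$, and $M>0$ is a constant.

**Regime 3: Random experimentation deadline.** The deadline is exponential with rate $\rho$, independent of the rewards, and not announced in advance. Again $M$ is a constant.

### 2.2 Known lower bounds

In both results below, probabilities and expectations are averaged over the $K$ flat instances with gap $d$. Let $\Phi$ be the standard normal distribution function, and put

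$$\varepsilon_K(t)=\Phi\Big(-\frac{\sqrt t}{2}\Big)+\frac{K-2}{K}\,e^{-(K-1)t/(2K^2)}\,\Phi\Big(\frac{K-2}{2K}\sqrt t\Big).$$

**Result 1** (Fixed time; cf. [5, 15, 18]). *Any recommendation made at time $t$ is wrong with probability at least $\varepsilon_K(d^2t)$. The expected time spent on suboptimal arms by time $t$ is at least $\int_0^t\varepsilon_K(d^2s)\,ds$.*

For $0<p<1$, let $h(p)=\ln\frac{np}{1-p}$ and

$$\mathcal E(p)=(2p-1)h(p)+\frac{K-2}{K-1}(Kp-1),\qquad \mathcal V(p)=Kp-1-(1-p)h(p).$$

**Result 2** (Stopping time; cf. [15, 17, 19]). *Suppose an algorithm stops almost surely and is correct with probability $p$. Then $\mathbb EN\ge2\mathcal E(p)/d^2$, and the expected time spent on suboptimal arms is at least $2\mathcal V(p)/d^2$.*

We claim no novelty for these bounds. The supplementary material proves them in the form stated here, together with all our theorems.

## 3 Regime 1: Fixed experimentation deadline

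By Result 1, the minimax regret is at least

$$B_1(d)=cN+\gamma d\int_0^N\varepsilon_K(d^2t)\,dt+Md\,\varepsilon_K(d^2N)$$

for every $d>0$. Since $B_1(d)\to cN$ as $d\to0$ or $d\to\infty$, a maximizer exists. The following algorithm matches the bound. Its construction in continuous time is recalled in Appendix A.

---

**Algorithm 1** Follow the Leader, **FTL**$(d)$

**Input:** arms $\{1,\dots,K\}$, $\theta^*$, $d$
Give arm $i$ the score $X_i(t)=Z_i(T_i(t))-(\theta^*-d/2)\,T_i(t)$.
**repeat** play the arm with the highest score **until** the deadline.
Commit to the arm with the highest score.

---

**Theorem 1.** *Let $d^*$ maximize $B_1$. In each of the following cases **FTL**$(d^*)$ is minimax, and the minimax regret is exactly $B_1(d^*)$.*

*(1) $M=0$, for every $K\ge2$ and all $c,\gamma,N$.*

*(2) $K\ge K_0$, for all $c,\gamma,N,M$, where $K_0$ is an absolute constant.*

Part (1) solves the ordinary bandit problem with a known best mean. Its minimax cumulative regret over horizon $N$ is

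$$\kappa_K\sqrt N,\qquad \kappa_K=\max_{y>0}\frac1{\sqrt y}\int_0^y\varepsilon_K(t)\,dt .$$

Here $\kappa_2\approx0.530$, and $\kappa_K/\sqrt K\to\max_{x>0}\sqrt{2/x}\,(1-e^{-x})\approx0.903$.

**Remark 1.** *Part (2) is an equality for each $K\ge K_0$, with no error term. Its proof uses compactness and gives no numerical value for $K_0$.*

## 4 Regime 2: Soft experimentation deadline, adaptive

Here we can also allow a known bound $\Delta\ge0$: all arms other than one best arm have gaps at least $\Delta$. The choice $\Delta=0$ imposes no restriction. By Result 2, the minimax regret is at least

$$B_2(d)=\min_{0<p<1}\Big\{\frac{2c\,\mathcal E(p)}{d^2}+\frac{2\gamma\,\mathcal V(p)}{d}+Md(1-p)\Big\}\tag{1}$$

for every positive $d\ge\Delta$.

---

**Algorithm 2** Follow the Leader and Commit, **FTL**$(d,H)$

**Input:** arms $\{1,\dots,K\}$, $\theta^*$, $d$, $H$
**repeat** allocate as in **FTL**$(d)$ **until** one score exceeds all others by $H$.
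Commit to that arm.

---

**Theorem 2.** *Let $K\ge2$. Let $d^*$ maximize $B_2$ over positive $d\ge\Delta$, let $p^*$ attain the minimum in (1) at $d^*$, and put $H^*=h(p^*)/d^*$. Then **FTL**$(d^*,H^*)$ is minimax, and the minimax regret is exactly $B_2(d^*)$. If $\gamma=\Delta=0$, this value is*

$$C_K\,(cM^2)^{1/3},\qquad C_K=3\Big(\frac12\max_{1/K\le p<1}(1-p)^2\mathcal E(p)\Big)^{1/3}.$$

We have $C_2\approx0.78$, $C_3\approx1.13$ and $C_K\sim(2K)^{1/3}$.

We can now measure the benefit of an adaptive deadline, a central question of [4]. Take $\gamma=\Delta=0$ and $K\ge K_0$. By Theorem 1, the best fixed deadline has minimax regret $3(cM^2s_K/4)^{1/3}$, where $s_K=\max_y y\,\varepsilon_K(y)^2\sim K/e$. Its ratio to the value in Theorem 2 tends to

$$\tfrac32\,e^{-1/3}\approx1.075 .$$

With many arms, fixing the deadline in advance therefore raises the worst-case regret by about 7.5%.

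## 5 Regime 3: Random experimentation deadline

Deadlines set by a stochastic process were left open in [4, Section 7]. The memoryless case has a closed form.

**Theorem 3.** *Let $K\ge2$, $q=\frac14\big(\sqrt{1+8/K}-1\big)$ and $d^*=\sqrt{2\rho/(q(1+q))}$. In Regime 3, **FTL**$(d^*)$ is minimax, and the minimax regret is exactly*

$$\frac c\rho+\Big(\frac\gamma\rho+M\Big)\Big(\frac12-q\Big)d^* .$$

## 6 Bernoulli rewards

Theorem 2 determines the leading constant in the original model of [4]. That model has discrete time, Bernoulli rewards, an adaptive deadline $N<T$, $c=(1-\gamma)\theta^*$ and $M=T-N$.

**Theorem 4.** *Fix $K\ge2$, $\gamma\in[0,1)$ and a known $\theta^*\in(0,1)$, and let $\sigma^2=\theta^*(1-\theta^*)$. As $T\to\infty$, the minimax total regret is*

$$(C_K+o(1))\,(c\sigma^2)^{1/3}\,T^{2/3}.$$

For comparison, the distribution-free lower bound in [4, Theorem 3] is of order $K\ln T$ on this scale.

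## 7 Extensions and future directions

First, we expect that $K_0=2$ in Theorem 1. We have not proved this, because the sign-change argument of part (1) does not extend directly to the commitment term. Second, our exact result in Regime 2 holds for a commitment phase of constant length. When $M=T-N$, the stopping threshold should depend on time, and we have only the leading term. Finally, if $\theta^*$ is unknown our values remain lower bounds, but the exact solution for $K\ge3$ is open.

---

# Supplementary material

## A Following the leader on an arbitrary instance

On its own clock, the score of arm $i$ is a Brownian motion with drift $\nu_i=d/2-\Delta_i$. Let $\sigma_i(a)$ be its first passage time below $-a$. The $\sigma_i$ are independent pure-jump subordinators, possibly with a jump to infinity. Their Laplace exponents are $\psi_i=\psi(\nu_i)$, where

$$\psi(\nu)=\nu+w(\nu),\qquad w(\nu)=\sqrt{\nu^2+2\rho},$$

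and $\rho$ is the transform variable. Write $w_i=w(\nu_i)$ and $\Psi=\sum_i\psi_i$. We use the identities

$$\psi'=\psi/w,\qquad \nu\psi=\psi^2/2-\rho,\qquad \psi(\nu)\psi(-\nu)=2\rho. \tag{2}$$

Almost surely the $\sigma_i$ have no common jumps. Put $\Sigma=\sum_i\sigma_i$. When $\sigma_i$ jumps at $a$, **FTL** plays arm $i$ during $(\Sigma(a-),\Sigma(a))$, while all other scores stay at $-a$. This defines the policy, as in [12].

Let $p_i(t)$ be the probability that arm $i$ leads at time $t$, and let $r=\sum_i\Delta_ip_i$. Hats denote Laplace transforms. The compensation formula gives $\hat p_i=(\psi_i/\rho)\int_0^\infty e^{-a\Psi}da$. With $m=\sum_i\nu_i\psi_i/\Psi$, we get

$$\hat p_i=\frac{\psi_i}{\rho\Psi},\qquad \hat r=\frac{d/2-m}{\rho},\qquad \frac{\partial\hat r}{\partial\nu_j}=\frac{\psi_j}{\rho w_j}\cdot\frac{m-\psi_j}{\Psi}. \tag{3}$$

On the flat instance with $d=1$, put $q=\psi(-1/2)$. The probability that the leader is suboptimal has transform $2/(q+1/K)-2/(q+1)$. Since $1/(\sqrt{2\rho}+a)$ is the transform of $(2\pi t)^{-1/2}-ae^{a^2t/2}\Phi(-a\sqrt t)$, this probability is $\varepsilon_K(t)$. For general $d$ it is $\varepsilon_K(d^2t)$, by scaling.

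Call a function *CM* if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. Sums, products, mixtures and exponentials of CM functions are CM. We use the following fact [16, Chapter 7]. Suppose $F$ is analytic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, and has $\operatorname{Im}F\le0$ on the upper half-plane. Then $F$ is a *Stieltjes function*:

$$F(\rho)=F(\infty)+\int_{[0,\infty)}\frac{\mu(dx)}{\rho+x},\qquad\mu\ge0 .$$

In particular, $F$ is CM.

**Lemma 1.** *Let $S$ be a nonempty set of arms whose drifts are at least those of the arms outside $S$. Then $1/\Psi$ and $\sum_{i\in S}\psi_i/\Psi$ are Stieltjes functions. If $j$ has the lowest drift, then $p_j$ is nonincreasing and $m-\nu_j$ is CM.*

*Proof.* Let $\operatorname{Im}\rho>0$. Then $\operatorname{Im}\psi>0$, which handles $1/\Psi$. Also $\partial_\nu\arg\psi=\operatorname{Im}(1/w)<0$. Hence $0<\arg\sum_S\psi_i\le\arg\Psi<\pi$, which handles the ratio.

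Taking $S$ to be all arms but $j$ shows that $1-p_j$ is nondecreasing. Summation by parts writes $m-\nu_j$ as a nonnegative combination of such ratios. ∎

By the last identity in (2), $\arg\psi$ lies between $0$ and $\arg\rho$, and $|\psi(-|\nu|)|\le|2\rho|^{1/2}$. Thus, for $|\arg\rho|\le3\pi/4$,

$$\sum_i|\psi_i|\le3|\Psi|,\qquad |\psi(\nu)-2\nu^+|\le|2\rho|^{1/2}. \tag{4}$$

With zero drifts the lead is a reflected Brownian motion. By Girsanov's theorem, ties for the lead at a fixed time $t>0$ have probability zero for all drifts, so $p_i$ is continuous. By (4), we may invert (3) along the contour $\mathcal C=\{1+xe^{\pm3\pi \mathrm i/4}:x\ge0\}$ and differentiate under the integral. Hence $p_i$ is smooth in $t>0$ and in the drifts.

## B Proofs of the lower bounds

Scale so that $d=1$. Let $Q$ be the law under which every arm has mean $\theta^*-1$. The flat instance with best arm $i$ has density $L_i=e^{X_i}$ with respect to $Q$. Under $Q$, $X_i+T_i/2$ is a martingale with bracket $T_i$.

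*Proof of Result 1.* For $\xi\ge0$, let

$$f(t,\xi)=\sqrt{\frac{2}{\pi t}}\,e^{-(\xi-t/2)^2/(2t)}+\Phi\Big(\frac{t/2-\xi}{\sqrt t}\Big),\qquad F(t,\xi)=\int_0^\xi f(t,y)\,dy .$$

With primes denoting derivatives in $\xi$, we have $2f_t=f''-f'$, $f'\le0$ and $f'(t,0)=0$. So $2F_t=f'-f+f(t,0)$. Also, $F$ is bounded for bounded $t$, and $F(0+,\xi)=1$ for $\xi>0$.

For $x\in\mathbb R^K$, put $\bar x=\max_ix_i$, $\xi(z)=\sum_i(x_i-z)^+$ and $k(z)=\#\{i:x_i>z\}$. The function $V(t,x)=\int_{-\infty}^{\bar x}e^zF(t,\xi(z))\,dz$ is $C^{1,2}$. Differentiating, and using $\frac d{dz}[e^zf(t,\xi(z))]=e^z(f-kf')$, gives

$$V_{jj}-V_j-2V_t=\int_{x_j}^{\bar x}e^z\,(k(z)-1)\,f'(t,\xi(z))\,dz\le0,$$

with equality if $j$ leads.

So $V(t-s,X(s))$ is a $Q$-supermartingale for every policy, and a martingale for **FTL**. It is dominated by a multiple of the integrable variable $\max_{i,\,s\le t}L_i(s)$, and it ends at $\max_iL_i(t)$. Hence **FTL** maximizes $K^{-1}\mathbb E_Q\max_iL_i(t)$, and the maximum is $1-\varepsilon_K(t)$.

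Both claims follow, because the probability of a correct recommendation is $K^{-1}\mathbb E_QL_J$ and the expected time on the best arm is $K^{-1}\mathbb E_Q\sum_i\int_0^t L_i\,dT_i$. ∎

*Proof of Result 2.* Put $S=\sum_iL_i$ and

$$F_1=\frac1n\sum_{i<j}(L_i-L_j)\ln\frac{L_i}{L_j},\qquad F_2=nS-\sum_{i<j}\min(L_i,L_j)\Big(2+\Big|\ln\frac{L_i}{L_j}\Big|\Big).$$

Both functions are $C^2$, convex, symmetric and homogeneous of degree one. They vanish at constant vectors, so they are nonnegative. Moreover,

$$L_j^2\partial_j^2F_1=L_j+\frac{S-L_j}{n},\qquad L_j^2\partial_j^2F_2=\sum_{i\ne j}\min(L_i,L_j)\le S-L_j .$$

Let $\pi=L/S$ be the posterior. For either function, $F(\pi)-\frac12\sum_j\int\pi_j^2\,\partial_j^2F(\pi)\,dT_j$ is a local martingale under the averaged law. Let $T^+$ and $T^-$ be the expected times spent on the best arm and on the others. Localization and Fatou's lemma give

$$T^++T^-/n\ge2\,\mathbb EF_1(\pi(N)),\qquad T^-\ge2\,\mathbb EF_2(\pi(N)).$$

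By symmetry and Jensen's inequality, each expectation is at least the value at $(p,\frac{1-p}n,\dots,\frac{1-p}n)$. These values are $(Kp-1)h(p)/n$ and $\mathcal V(p)$. Adding $1-1/n$ times the second inequality to the first gives $\mathbb EN\ge2\mathcal E(p)$. ∎

**Tangency.** Let $B$ be $B_1$ or $B_2$. Suppose that a symmetric algorithm has regret $f(x)$ on flat instances with gap $x$, that $f$ and $B$ are differentiable, and that $f(d^*)=B(d^*)$. Since $f\ge B$ on $(0,\infty)$,

$$f'(d^*)=B'(d^*). \tag{5}$$

By Appendix A, this applies to **FTL**$(d^*)$ and $B_1$.

## C Proof of Theorem 1(1)

Drop the constant $cN$, take $\gamma=1$, and rescale so that $d^*=2$. Label a best arm as arm 1, so that $\nu_1=1$ and $\nu_j\le1$. Let $R(t)=\int_0^tr$. We must show that $R(N)$ is largest when $\nu_2=\dots=\nu_K=-1$.

Put $k(\nu)=\psi/(\rho w)$ and $k_j=k(\nu_j)$. The functions $1/w$ and $k$ are the transforms of $e^{-\nu^2t/2}/\sqrt{2\pi t}$ and $2\Phi(\nu\sqrt t)$. Also $\psi(\nu)/\rho=\int_{-\infty}^\nu k$. So $k$ and $\psi/\rho$ are transforms of positive functions that increase strictly with $\nu$.

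Let $D_j(t)=\partial R(t)/\partial\nu_j$. By (3), its transform can be written in three ways:

$$\hat D_j=\hat p_j\cdot\frac1\rho\Big(\frac{m-\nu_j}{w_j}-1\Big)=\frac{k_j}{\Psi}\cdot\frac{m-\psi_j}{\rho}=\hat p_j\Big(\frac{m}{\rho w_j}-k_j\Big). \tag{6}$$

**Step 1: If $j$ has the lowest drift and $D_j(N)\le0$, then $D_j\le0$ on $[0,N]$.**

By Lemma 1, $(m-\nu_j)/w_j$ is CM. The first form in (6) therefore gives $D_j(t)=\int_0^tp_j(t-s)\,\zeta(s)\,ds$ with $\zeta$ nondecreasing.

Let $P(t)=\int_0^tp_j$, with $P=0$ on the negative axis. On $(0,\infty)$ it is positive, and it is concave by Lemma 1, so it is log-concave. Now $D_j(t)/P(t)=\mathbb E\,\zeta(Y_t)$, where

$$\mathbb P(Y_t>y)=P(t-y)/P(t),\qquad y\ge0.$$

By log-concavity this probability is nondecreasing in $t$. Hence $D_j/P$ is nondecreasing, which proves the claim.

**Step 2: Under the same assumptions, $D_i(N)<0$ whenever $\nu_i>\nu_j$.**

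Suppose first that $\nu_j\le0$. The second form in (6) gives

$$\hat D_i=\frac{k_i}{k_j}\,\hat D_j-\frac{k_i}{\Psi}\cdot\frac{\psi_i-\psi_j}{\rho}.$$

The ratio $k_i/k_j$ is CM. Indeed, $\partial_\nu\ln k=1/w-\nu/w^2$ is CM for $\nu\le0$, and $k(\nu)/k(0)=1+\nu/w$ is CM for $\nu>0$.

Suppose next that $\nu_j>0$. The third form gives

$$\hat D_i=\frac{\psi_i}{\psi_j}\,\hat D_j-\hat p_i\Big[\frac m\rho\Big(\frac1{w_j}-\frac1{w_i}\Big)+k_i-k_j\Big].$$

Here $\psi_i/\psi_j=\exp\int_{\nu_j}^{\nu_i}d\nu/w$ is CM. All drifts are positive, so $m/\rho=\sum_l\nu_l\hat p_l$ and $1/w_j-1/w_i$ are CM as well.

In both cases, $D_i$ equals the convolution of $D_j$ with a nonnegative measure, minus a strictly positive function. Step 1 gives $D_i(N)<0$.

**Step 3: It suffices to consider flat instances.**

Fix $L>1$ and maximize $R(N)$ over $(\nu_2,\dots,\nu_K)\in[-L,1]^n$. Suppose the coordinates of a maximizer are not all equal. Let $j$ be a lowest and $i$ a highest coordinate. We may raise $\nu_j$ and lower $\nu_i$, so $D_j(N)\le0\le D_i(N)$. This contradicts Step 2. Since $L$ is arbitrary, the claim follows.

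**Step 4: The worst flat instance has gap $d^*$.**

Let $R(\nu,t)$ be the regret when $\nu_2=\dots=\nu_K=\nu<1$. Then $\hat R=n(1-\nu)\psi/(\rho^2\Psi)$, with $\Psi=\psi_1+n\psi$. Differentiating twice with (2) gives

$$\partial_\nu^2\hat R=\frac2w\,\frac{\psi_1}{\Psi}\,\partial_\nu\hat R-n(1-\nu)\Big(\frac\psi\rho\Big)^2\frac1{w^3}\,\frac1\Psi\,\frac{\psi_1}{\Psi}.$$

By Lemma 1, the factor multiplying $\partial_\nu\hat R$ is CM, and the subtracted term is the transform of a strictly positive function.

Suppose $\partial_\nu R(\nu,N)=0$. Since $\partial_\nu R=nD_j$, Step 1 gives $\partial_\nu R\le0$ on $[0,N]$. Therefore $\partial_\nu^2R(\nu,N)<0$.

Thus every critical point of $R(\cdot,N)$ is a strict local maximum. So there is at most one, and it is the global maximum. By (5), $\nu=-1$ is a critical point. ∎

## D Proof of Theorem 1(2)

Suppose the claim fails for infinitely many $K$, each with its own parameters. We pass to subsequences freely.

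**Setup.** Drop $cN$ and rescale so that $d^*=2$ and $\nu_1=1$. Write $N=n\tau_n$ and $\omega_n=\gamma N/(\gamma N+M)$. Measure time in units of $n$, so that the transform variable is $z=n\rho$ and $\hat r=(1-m)/z$. Up to a positive factor, the regret is

$$\mathcal A_n[r]=\frac{\omega_n}{\tau_n}\int_0^{\tau_n}r(s)\,ds+(1-\omega_n)\,r(\tau_n)=\langle\hat r\rangle_n,$$

where

$$\langle F\rangle_n=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{z\tau_n}\Big(\frac{\omega_n}{\tau_nz}+1-\omega_n\Big)F(z)\,dz .$$

By (2), $m=\big(\frac12\sum_i\psi_i^2-Kz/n\big)/\Psi$. Since $|\psi_1|\ge1$, (4) gives $|1/\Psi|\le3$ and $|m|=O(|z|)$ on $\mathcal C$, uniformly in $n$ and in the instance. These bounds justify dominated convergence in the contour integrals below.

By the choice of $d^*$, the number $4\tau_n$ maximizes

$$\sqrt y\,\Big\{\frac{\omega_n}{y}\int_0^y\varepsilon_K(ns)\,ds+(1-\omega_n)\,\varepsilon_K(ny)\Big\}.$$

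We have $\varepsilon_K(ns)\to e^{-s/2}$ and $\varepsilon_K(ns)\le2e^{-s/8}$. So we may assume $\omega_n\to\omega\in[0,1]$ and $\tau_n\to\tau\in(0,\infty)$. Let $\mathcal A$ be the limiting functional. Then $d=2$ maximizes $d\,\mathcal A[e^{-d^2s/2}]$.

Let $a(s)=(4s-1)e^{-2s}$ and $b(s)=e^{-2s}$. Their transforms are $(2-z)/(2+z)^2$ and $1/(2+z)$. Put

$$\tilde a(s)=\frac\omega\tau\int_0^sa+(1-\omega)\,a(s),$$

and define $\tilde b$ in the same way. The first-order condition at $d=2$ is $\tilde a(\tau)=0$.

**Lemma 2.**

*(i) $\tilde a<0$ on $(0,\tau)$.*

*(ii) $\tilde a'(\tau)>0$ and $\frac98\tilde a'(\tau)+\tilde b'(\tau)>0$.*

*(iii) $G(x)=(1+x/2)\,\mathcal A[e^{-xs}]$ increases strictly on $[0,2]$, decreases strictly on $[2,\infty)$, and has $G''(2)<0$.*

*Proof.* We have $\int_0^sa=\frac12-(2s+\frac12)e^{-2s}$. Both $a$ and this integral are negative on $(0,\frac14)$, positive on $[\frac34,\infty)$, and strictly increasing in between. This gives (i) and $\frac14\le\tau<\frac34$, with $\tau>\frac14$ if $\omega=1$. Next,

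$$e^{2\tau}\tilde a'(\tau)=\frac\omega\tau(4\tau-1)+(1-\omega)(6-8\tau)>0,\qquad e^{2\tau}\tilde b'(\tau)=\frac\omega\tau-2(1-\omega).$$

If $\tau\le\frac12$, then $\frac98(6-8\tau)>2$, and (ii) follows. If $\tau>\frac12$, then $a(\tau)>e^{-1}$ and $-\int_0^\tau a<\frac12e^{-1}$. In that case $\tilde a(\tau)=0$ forces $\tilde b'(\tau)\ge0$, and (ii) follows again.

Finally, $G'(2)=-\tilde a(\tau)/2=0$, and

$$2e^{x\tau}G'(x)=1-(1-\omega)\tau(2+x)-2\tau\omega\int_0^1se^{x\tau(1-s)}ds$$

has a strictly negative derivative in $x$. This gives (iii). ∎

For each $n$, choose $L_n>1$ so that $[-L_n,1]^n$ contains drifts that violate the theorem. Let $(\nu_2,\dots,\nu_K)$ maximize the regret over this cube. Its regret strictly exceeds that of the flat instance with gap 2, which tends to $G(2)$.

**Step 1: The maximizer has the same limit as the flat instance.**

The function $1/\Psi$ is Stieltjes, vanishes at infinity, and is at most $1/2$ at zero. Hence

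$$\frac2\Psi=\int\frac{x}{x+z}\,\mu_n(dx)$$

for a probability measure $\mu_n$ on $[0,\infty)$, with any missing mass placed at $0$.

We have $r\le1-p_1-\sum_{j:\nu_j<0}\nu_jp_j$. Let $n_-\le n$ be the number of negative drifts. By (2) and (4), the transform of the right side is, on $\mathcal C$,

$$\frac1z\Big(1-\frac2\Psi\Big)+\frac{n_-}{n}\,\frac1\Psi+O(n^{-1/2}).$$

The first two terms are the transform of $\int(1+\frac{n_-}{n}\frac x2)e^{-xs}\mu_n(dx)$. Since $(1+x/2)\mathcal A_n[e^{-xs}]\to G(x)$ uniformly in $x$, we get $\mathcal A_n[r]\le\int G\,d\mu_n+o(1)$.

By Lemma 2(iii), $\mu_n$ converges to the point mass at $2$. Thus $\Psi\to2+z$. For every real $z>0$ we have $2+2\sum_{j\ge2}\nu_j^+\le\Psi$, so $\sum_{j\ge2}\nu_j^+\to0$. By (4), $\max_{j\ge2}|\psi_j|\to0$ and $\sum_{j\ge2}|\psi_j|^2\to0$. Therefore, pointwise on $\mathcal C$,

$$1/\Psi\to\hat b,\qquad m/\Psi\to\hat a. \tag{7}$$

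**Step 2: $\sqrt n\,\max_{j\ge2}\nu_j\to-\infty$.**

Otherwise there are arms $j=j(n)$ with $\sqrt n\,\nu_j\to\eta\in(-\infty,\infty]$. By Step 1, $\nu_j\to0$. The factor $\psi_j/(zw_j)$ is the transform of $2\Phi(\nu_j\sqrt{ns})$, and it is uniformly bounded on $\mathcal C$. By (3), (7) and Lemma 2(i),

$$\frac{\partial\mathcal A_n[r]}{\partial\nu_j}\longrightarrow\int_0^\tau2\Phi(\eta\sqrt s)\,\tilde a(\tau-s)\,ds<0 .$$

Lowering $\nu_j$ would then increase the regret, a contradiction.

**Step 3: The maximizer is flat for large $n$.**

Put $u_j=-1/\nu_j$ and $U_n=\max_{j\ge2}u_j$. By Step 2, $u_j>0$ and $U_n=o(\sqrt n)$. As a function of $u=-1/\nu$, the exponent $\psi$ vanishes at $u=0$ and satisfies

$$\partial_u\psi=\frac zn\,\chi\Big(\frac{zu^2}{n}\Big),\qquad \chi(y)=\frac{1-(1+2y)^{-1/2}}{y}.$$

Here $\chi(0)=1$ and $\chi'(0)=-\frac32$, and $\chi,\chi'$ are bounded for $|\arg y|\le3\pi/4$. So $\psi_j=(1+o(1))zu_j/n$ uniformly in $j$. Since $\Psi\to2+z$, the average of the $u_j$ tends to 1. In particular $U_n\ge\frac34$ for large $n$.

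Hold $m$ and $\Psi$ at their values at the maximizer, and define

$$E_n(u)=\Big\langle\chi\Big(\frac{zu^2}n\Big)\frac{m-\psi(-1/u)}{\Psi}\Big\rangle_n .$$

By (3), $E_n(u_j)=n\,\partial\mathcal A_n[r]/\partial u_j$. By (7), uniformly for $0<u\le U_n$,

$$nE_n'(u)=\Big\langle2zu\,\chi'\,\frac{m-\psi}{\Psi}-\frac{z\chi^2}{\Psi}\Big\rangle_n=-\big(3\tilde a'(\tau)+o(1)\big)u-\tilde b'(\tau)+o(1).$$

If $u_j<U_n$, integration and Lemma 2(ii) give, for large $n$,

$$n\,\frac{E_n(u_j)-E_n(U_n)}{U_n-u_j}\ge\Big(\frac32\tilde a'(\tau)-o(1)\Big)U_n+\tilde b'(\tau)-o(1)>0 .$$

But maximality requires $E_n(u_j)\le0\le E_n(U_n)$. So every $u_j$ equals $U_n$, and $U_n\to1$.

**Step 4: Conclusion.**

Let $f_n(u)$ be the regret when all $u_j$ equal $u$. Its integrand $(1-m)/z$ converges to $(1+u)/(2+uz)$, together with two derivatives in $u$. The convergence is uniform near $u=1$, with polynomial bounds on $\mathcal C$. Hence $f_n(u)\to G(2/u)$ in $C^2$ near 1.

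By Lemma 2(iii), $f_n$ is concave on a fixed neighbourhood of 1 for large $n$. By (5), $f_n'(1)=0$. So $f_n(U_n)\le f_n(1)$, which contradicts the choice of the maximizer. ∎

## E Proof of Theorem 2

We have $\mathcal E''=p^{-2}(1-p)^{-2}$ and $\mathcal V''=p^{-2}(1-p)^{-1}$. Both first derivatives vanish at $1/K$, and $\mathcal E(1-)=\infty$. So the minimizer in (1) is unique and exceeds $1/K$, and $B_2$ is smooth by the implicit function theorem. Taking $p=1/K$ for small $d$ and $p=1-d^{-2}$ for large $d$ shows that $B_2\to0$ at both ends. Thus $d^*$ exists.

Define

$$\ell(u)=\frac{u}{1-e^{-u}},\qquad g(u)=\frac{\ell(u)-1}{u},$$

extended continuously to $u=0$.

**Lemma 3.** *The function $\ell$ is strictly increasing. As functions of $\ell$, $g$ is concave and $u\ell$ is convex.*

*Proof.* Let $Y(u)=\int_0^1e^{-us}ds=1/\ell$. Then $\ell'=-Y'/Y^2>0$, and $g=1+Y'/Y$ is increasing with values in $(0,1)$. So $d(u\ell)/d\ell=u+1/(1-g)$ is increasing.

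Next, $dg/d\ell=(YY''-Y'^2)/(-Y')$. The numerator is

$$\frac12\int_0^1\!\!\int_0^1(x-y)^2e^{-u(x+y)}dx\,dy=\frac16\int_0^2\min(s,2-s)^3e^{-us}ds .$$

Hence

$$6\,\frac{dg}{d\ell}=\frac{\int_0^1s^3e^{-us}ds}{\int_0^1se^{-us}ds}+\frac{\int_1^2(2-s)^3e^{-u(s-1)}ds}{\int_0^1se^{u(1-s)}ds}.$$

The first ratio is the mean of $s^2$ under a density proportional to $se^{-us}$, so it decreases in $u$. The second has a decreasing numerator and an increasing denominator. ∎

**Regret on an arbitrary instance.** Put $u_i=2H\nu_i$ and $\Lambda=\sum_i\ell(u_i)$. Run the score of arm $i$ on its own clock until it is $H$ above its running minimum, and call that minimum $-A_i$. By [11], $A_i$ is exponential with rate $\ell(u_i)/H$.

Algorithm 2 commits to the arm with the smallest $A_i$. So $A=\min_iA_i$ is exponential with mean $H/\Lambda$ and is independent of $J$. Also $X_i(N)=H\mathbf 1\{J=i\}-A$. The time $T_i(N)$ is at most the length of the run above, which has finite mean. Wald's first identity, or his second if $\nu_i=0$, gives

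$$\mathbb P(J=i)=\frac{\ell(u_i)}{\Lambda},\qquad \mathbb ET_i(N)=\frac{2H^2g(u_i)}{\Lambda}. \tag{8}$$

Take $d=d^*$ and $H=H^*$. On the flat instance with gap $d^*$ we have $u_i=\pm h(p^*)$. Substituting in (8) gives success probability $p^*$ and equality in both parts of Result 2. So the regret there is $B^*=B_2(d^*)$.

**The worst instance.** By (8), $\mathsf{Reg}-B^*=\Lambda^{-1}\sum_i\phi(\Delta_i)$. Here, with $u=H(d-2x)$,

$$\begin{aligned}\phi(x)&=2H^2(c+\gamma x)\,g(u)+(Mx-B^*)\,\ell(u)\\&=H^2(2c+\gamma d)\,g-\frac{M}{2H}\,u\ell+\Big(\frac{Md}2-\gamma H-B^*\Big)\ell+\gamma H .\end{aligned}$$

By Lemma 3, $\phi$ is a concave function of $\ell$, which is strictly monotone in $x$.

We know that $\phi(0)+n\phi(d^*)=0$. So (5) shows that $\phi'(d^*)$ has the sign of $B_2'(d^*)$. This is zero if $d^*>\Delta$, and nonpositive if $d^*=\Delta$. In either case, concavity gives $\phi(x)\le\phi(d^*)$ for all $x\ge\Delta$. Hence $\sum_i\phi(\Delta_i)\le0$ on every admissible instance, that is, $\mathsf{Reg}\le B^*$.

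**The constant.** Let $\gamma=\Delta=0$. The critical points of $B_2$ are given by

$$2c\,\mathcal E'(p)=Md^3,\qquad 4c\,\mathcal E(p)=Md^3(1-p).$$

They correspond to the critical points of $(1-p)^2\mathcal E(p)$ in $(1/K,1)$. At each of them $B_2^3=\frac{27}2cM^2(1-p)^2\mathcal E(p)$. The largest such value gives $C_K$. ∎

## F Proof of Theorem 3

The number $q$ solves $2Kq^2+Kq=1$. With $d=d^*$, we have $\psi(-d/2)=dq$ and $\psi(d/2)=d(1+q)$. By (3), the regret of **FTL**$(d)$ is $c/\rho+(\gamma/\rho+M)\bar r$, where $\bar r=\sum_i\Delta_i\psi_i/\Psi$.

On the flat instance with gap $d$,

$$\bar r=\frac{ndq}{1+Kq}=d\Big(\frac12-q\Big)=:r^* .$$

Conditioning on $N$ and applying Result 1 shows that no algorithm has smaller average regret on these instances.

On any instance, (2) gives

$$(\Delta_i-r^*)\psi_i=dq\,\psi_i-\psi_i^2/2+\rho .$$

This is largest at $\psi_i=dq$, that is, at $\Delta_i=d$. So $\sum_i(\Delta_i-r^*)\psi_i$ is at most its value on the flat instance, which is zero. Hence $\bar r\le r^*$. ∎

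## G Proof of Theorem 4

Let $\epsilon=(c\sigma^2/T)^{1/3}$, so that $T\epsilon=c\sigma^2/\epsilon^2=(c\sigma^2)^{1/3}T^{2/3}$. Let $d$ and $H$ be the optimal parameters of Theorem 2 for $c=M=1$ and $\gamma=\Delta=0$.

**Lower bound.** Consider the flat Bernoulli instances with lower mean $\theta'=\theta^*-d\epsilon$. A pull can be simulated in the flat Brownian problem with gap 1. Play the arm until its log-likelihood ratio has changed by $\ln\frac{\theta^*}{\theta'}$ or $\ln\frac{1-\theta^*}{1-\theta'}$, and report 1 or 0 accordingly.

By optional stopping, the report has the correct law under both hypotheses. The expected duration is twice the corresponding Kullback–Leibler divergence, which is $(1+o(1))d^2\epsilon^2/\sigma^2$.

For an algorithm with average success probability $p$, Result 2 therefore bounds the average regret below by

$$(c-d\epsilon)\,\mathbb EN+Td\epsilon(1-p)\ \ge\ (1-o(1))\,T\epsilon\Big(\frac{2\mathcal E(p)}{d^2}+d(1-p)\Big)\ \ge\ (1-o(1))\,C_KT\epsilon .$$

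**Upper bound.** Measure gaps in units of $\epsilon$, pulls in units of $\sigma^2/\epsilon^2$, scores in units of $\sigma^2/\epsilon$, and regret in units of $T\epsilon$.

Fix $\eta>0$ and proceed in rounds, in the manner of the search rule of [10]. In each round, choose an arm uniformly at random and start its score at zero. Pull it, adding each reward minus $(\theta^*-d\epsilon/2)$, until the scaled score leaves $(-\eta,H)$. Commit if it leaves at the top. Forcing a commitment at time $T-1$ adds at most 1 to the unscaled regret.

Let $t_i$ be the expected length of a round on arm $i$, and $l_i$ the probability that such a round ends in commitment. Rounds are independent and identically distributed, so the scaled regret is at most

$$\frac{\sum_i\big[(1+\gamma\epsilon\Delta_i/c)\,t_i+\Delta_il_i\big]}{\sum_il_i}+o(1). \tag{9}$$

Along any sequence of instances, we may assume that each scaled drift $\nu_i=d/2-\Delta_i$ converges in $[-\infty,d/2]$.

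If $\nu_i\to-\infty$, Wald's identity gives $t_i\le(\eta+o(1))/|\nu_i|$. Hoeffding's lemma and the maximal inequality give $l_i\le e^{-8\sigma^2H|\nu_i|}$. Since $\epsilon\Delta_i\le1$, the arm contributes nothing to (9) in the limit.

If $\nu_i\to\nu$ is finite, the scaled round lengths have uniformly geometric tails. Donsker's theorem then gives

$$l_i\to l_\eta(\nu)=\frac{1-e^{-2\nu\eta}}{1-e^{-2\nu(H+\eta)}},\qquad t_i\to t_\eta(\nu)=\frac{(H+\eta)\,l_\eta(\nu)-\eta}{\nu},$$

with the continuous extensions at $\nu=0$.

As $\eta\to0$, we have $Hl_\eta/\eta\to\ell(2H\nu)$ and $Ht_\eta/\eta\to2H^2g(2H\nu)$, locally uniformly in $\nu$. For $\nu<0$ we also have $Hl_\eta/\eta\le\ell(2H\nu)$ and $t_\eta/\eta\le1/|\nu|$. So the convergence is uniform over $\nu\le d/2$, also after $l_\eta$ is multiplied by the gap. The best arm keeps the normalized denominator away from zero.

The limit of (9) therefore converges, uniformly over instances, to the regret given by (8). By Theorem 2 that regret is at most $C_K$. Letting $\eta\to0$ slowly with $T$ completes the proof. ∎
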